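# Team Learning in Arbitrary Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team of $n$ learning machines succeeds on a language if at least $m$ of its members identify it in the limit. The aggregation ratio is the value of $m/n$ above which one machine can do the work of the team. Jain and Sharma found that for computable languages this ratio depends on the hypothesis space. With decision procedures it is $1/2$, and redundancy (multiplying $m$ and $n$ by the same factor) is useless. With arbitrary grammars it is $2/3$, and redundancy can help.

This paper determines the laws behind these findings. They hold in every hypothesis space in which wrong hypotheses can be refuted in the limit.

(a) The aggregation ratios of numberings of the r.e. languages are exactly $1/2, 2/3, 3/4, \ldots$ and $1$.

(b) If the aggregation ratio is $h/(h+1)$, then every team with success ratio above $h/(h+r)$ can be replaced by $r$ machines of which one succeeds. This bound is optimal. In particular, ratio $1/2$ always makes redundancy useless.

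(c) If the aggregation ratio is $2/3$, then the next cutoff, if there is one, is among $1/2, 3/5, 5/8, 7/11, \ldots$. Each of these occurs.

(d) Teams that learn indexed families with grammars can be replaced by $r$ learners of decision procedures exactly when $m/n>2^r/(2^{r+1}-1)$.

## 1 Introduction

A single machine that learns an indexed family gains nothing from conjecturing arbitrary grammars, since it can always be made to conjecture indices of the family itself [2]. Jain and Sharma [14] showed that teams are different. They studied four scenarios for learning computable languages and asked two questions about each. The question of *aggregation* is when a team can be replaced by one machine. The question of *redundancy* is whether a larger team with the same success ratio can learn more.

The answers came in pairs. Two scenarios had aggregation ratio $1/2$ and no use for redundancy. The other two had ratio $2/3$, and redundancy helped. This suggests four questions about hypothesis spaces in general.

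(1) Which aggregation ratios are possible?

(2) Does aggregation control redundancy, or is the pairing an accident?

(3) For r.e. grammars the cutoff after $2/3$ is $5/8$ [13]. Which other values could it have taken?

(4) How undecidable must the hypotheses be to help a team on indexed families, and how much can they help?

We answer all four. Each hypothesis space has a *rank* $h$, which is defined by teams in which only one member may fail. The rank fixes the aggregation ratio, and it also bounds the power of teams with arbitrarily small success ratios. In rank 2, the second cutoff is fixed by the length of an odd cycle; the value $5/8$ belongs to the pentagon.

Sections 2 and 3 contain the definitions, and Section 4 reviews earlier work. Section 5 treats Items (1)–(3) and contains the main results, Theorems 2, 3 and 4. Section 6 gives natural spaces of every finite rank above 1. Section 7 treats Item (4). All proofs are in the Appendix.

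## 2 Hypothesis spaces

Let $N=\{0,1,2,\ldots\}$. A language is a nonempty subset of $N$, and a *text* for it is an infinite sequence listing exactly its elements. We fix an acceptable programming system $\varphi$, write $W_e$ for the domain of $\varphi_e$, and let $K$ be the halting problem. An *indexed family* is a uniformly decidable sequence of languages.

**Definition 1** A *test* is a predicate $Q(u,L)$ such that some algorithm, given $u\in N$ and any text for $L$, converges to the truth value of $Q(u,L)$. A property of $L$, possibly with number parameters, is *verifiable* if it has the form $(\exists u)\,Q$ for a test $Q$.

For example, "$u\in L$" is a test, and so is every $K$-recursive predicate of $u$.

**Definition 2** A *hypothesis space* $\mathcal H$ is a relation "$e$ is correct for $L$" between numbers and languages whose negation is verifiable.

The main example is a *numbering*, that is, a uniformly r.e. sequence $H_0,H_1,\ldots$, with $e$ correct for $L$ when $H_e=L$. A point of disagreement verifies that $e$ is wrong. The same reasoning covers decision procedures, uniformly limit-computable sequences of sets, and grammars with a fixed number of anomalies. Learning of functions and learning from informants are covered by passing to graphs. Thus every scenario of [14] falls under Definition 2.

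## 3 Learning by a team

A machine is a computable map from finite sequences to $N$. It *identifies* $L$ in $\mathcal H$ if on every text for $L$ it converges to a hypothesis correct for $L$ [10].

**Definition 3** Let $0<m\le n$. A class $X$ of languages is in $\mathbf{Team}^m_n\mathcal H$ if there are $n$ machines such that each $L\in X$ is identified in $\mathcal H$ by at least $m$ of them. The classes in $\mathbf{Team}^1_1\mathcal H$ are called *learnable*.

As in [14], we write $\mathbf{Team}^m_n\mathbf{TxtEx}$ when the space is $W_0,W_1,\ldots$, and $\mathbf{Team}^m_n\mathbf{TxtExCI}$ when the hypotheses are $\varphi$-programs for characteristic functions.

**Definition 4** The *rank* of $\mathcal H$ is the least $h\in N$ with $\mathbf{Team}^{h+1}_{h+2}\mathcal H=\mathbf{Team}^1_1\mathcal H$. It is $\infty$ if there is no such $h$.

## 4 Previous Results: Aggregation and redundancy

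For identification of functions, $m$ out of $n$ machines have the same power as one out of $\lfloor n/m\rfloor$ (Pitt [16], Pitt and Smith [17]). This carries over to decision procedures for languages [14]. For $\mathbf{TxtEx}$ the first two cutoffs are $2/3$ and $5/8$, and redundancy can help [13]. For vacillation between two grammars the aggregation ratio is $5/6$ [12]. Ambainis [1] surveys results of this kind, each of which concerns one fixed criterion.

The closest general work is that of Apsītis, Freivalds, Simanovskis and Smotrovs [3] and of Smotrovs [18]. They call a criterion $k$-closed if a union of $k$ classes is learnable whenever every union of $k-1$ of them is, and they relate this property to teams. Theorem 1 below is a short deduction from their idea.

Freivalds, Kinber and Wiehagen [8] showed that in nonstandard numberings even learners with success probability close to 1 can beat deterministic ones. The case $h=\infty$ of Theorem 3 is in that spirit. Single language learners in nonstandard numberings are studied in [15].

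## 5 Results: Arbitrary hypothesis spaces

We begin by observing that the rank determines the aggregation ratio.

**Theorem 1** *Let $\mathcal H$ have rank $h$ and let $0<m<n$. Then $\mathbf{Team}^m_n\mathcal H=\mathbf{Team}^1_1\mathcal H$ if and only if $m>h(n-m)$.*

So the aggregation ratio is $h/(h+1)$, read as 1 when $h=\infty$. The next theorem says that this one number constrains all other teams.

**Theorem 2** *Let $\mathcal H$ have rank $h$, where $1\le h<\infty$. If $r\lceil m/h\rceil>n-m$, then $\mathbf{Team}^m_n\mathcal H\subseteq\mathbf{Team}^1_r\mathcal H$.*

Taking $m$ copies of each member shows that $\mathbf{Team}^1_r\mathcal H\subseteq\mathbf{Team}^m_{mr}\mathcal H$. We obtain the answer to Item (2).

**Corollary 1** *Let $\mathcal H$ have rank $h$, where $1\le h<\infty$.*

*(a) If $m/n>h/(h+r)$, then $\mathbf{Team}^m_n\mathcal H\subseteq\mathbf{Team}^1_r\mathcal H$.*

*(b) For all $k\geq1$, $\mathbf{Team}^{km}_{kn}\mathcal H\subseteq\mathbf{Team}^m_{m+h(n-m)}\mathcal H$.*

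*(c) If $h=1$, then $\mathbf{Team}^m_n\mathcal H=\mathbf{Team}^1_{\lfloor n/m\rfloor}\mathcal H$.*

By Part (b), no amount of redundancy is worth more than multiplying the number of permitted failures by $h$. By Part (c), the whole Pitt–Smith theorem holds in any space where two-out-of-three teams can be aggregated.

Unlike Theorem 1, these facts do not follow from counting alone. If the independent sets of a pentagon are declared learnable, the rank is 1. Yet the whole pentagon is covered by two out of five such sets and not by one out of two.

Every rank occurs, and Theorem 2 cannot be improved.

**Theorem 3** *The ranks of numberings of all r.e. sets are exactly $1,2,\ldots,\infty$. For $2\le h<\infty$ there is such a numbering $\mathcal H$ of rank $h$ with the following properties.*

*(a) If $r\lceil m/h\rceil\le n-m$, then $\mathbf{Team}^m_n\mathcal H\not\subseteq\mathbf{Team}^1_r\mathcal H$.*

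*(b) If $m/n<h/(h+\lfloor n'/m'\rfloor)$, then $\mathbf{Team}^{km}_{kn}\mathcal H\not\subseteq\mathbf{Team}^{m'}_{n'}\mathcal H$ for all large $k$.*

*These noninclusions are witnessed by indexed families.*

We turn to the second cutoff in rank 2. Put
$$p_g=\frac{2g+1}{3g+2}\quad(g\in N),\qquad p_\infty=\frac23 .$$

**Theorem 4** *Let $\mathcal H$ have rank 2. Then one of the following holds.*

*(i) $\mathbf{Team}^m_n\mathcal H\subseteq\mathbf{Team}^2_3\mathcal H$ for all $m,n$.*

*(ii) There is a $g\in N\cup\{\infty\}$ such that, whenever $m/n<2/3$,*
$$\mathbf{Team}^m_n\mathcal H=\mathbf{Team}^2_3\mathcal H\iff m/n>p_g .$$

*Case (i) occurs, and Case (ii) occurs for every $g$.*

For instance, suppose that in a space of rank 2 every five-out-of-eight team can be simulated by a two-out-of-three team. Then so can every team with success ratio above $3/5$. We do not know which second cutoffs are possible in rank 3 and above.

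## 6 Results: Grammars with exceptions

The numberings in Theorem 3 are built by diagonalization. Higher ranks also arise naturally when grammars are allowed to overrule one another.

**Definition 5** Let $h\ge2$. A hypothesis of $\mathcal E_h$ is a tuple $(e_1,\ldots,e_{h-1})$. The *level* of $x$ is the least $j$ with $x\in W_{e_j}$, or $h$ if there is none. The hypothesis is correct for the set of all $x$ of odd level.

Thus $\mathcal E_2$ consists of ordinary grammars. Up to complementation, these spaces are the finite levels of Ershov's hierarchy, used for learning as *correction grammars* in [5].

**Theorem 5** *$\mathcal E_h$ has rank $h$. Its aggregation ratio is $h/(h+1)$ even when only classes of computable languages are considered.*

## 7 Results: Indexed families of computable languages

The contrast in [14] is between decidable and arbitrary grammars. The exact boundary is lowness. Recall that $A$ is *low* if $A'\le_T K$.

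**Theorem 6** *Let $A$ be r.e., and consider the numberings $\mathcal H$ in which membership is uniformly decidable with oracle $A$. If $A$ is low, they all have rank at most 1. Otherwise, for one of them, $\mathbf{Team}^2_3\mathcal H$ contains an indexed family that is not learnable.*

Our last result gives the exact price of insisting on decision procedures.

**Theorem 7** *(a) Every indexed family in $\mathbf{Team}^m_n\mathbf{TxtEx}$ belongs to $\mathbf{Team}^1_r\mathbf{TxtExCI}$ if and only if*
$$\frac mn>\frac{2^r}{2^{r+1}-1}.$$
*In that case the $r$ machines can use the family itself as their hypothesis space.*

*(b) Some indexed family in $\mathbf{Team}^1_2\mathbf{TxtEx}$ belongs to $\mathbf{Team}^1_r\mathbf{TxtExCI}$ for no $r$.*

The cutoffs are $2/3,4/7,8/15,\ldots$, and the first is the aggregation ratio found in [14, Theorem 15]. Since decision procedures obey the Pitt–Smith theorem, Part (a) decides the inclusion for every $\mathbf{Team}^{m'}_{n'}\mathbf{TxtExCI}$.

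## Appendix

### Notation and basic facts

We omit $\mathcal H$ when it is fixed. The *columns* $C_i=\{\langle i,x\rangle\mid x\in N\}$ partition $N$. Diagonalizations use the usual effective list of total machines, which contains a delayed copy of every machine.

A sequence $\sigma$ over $L$ is *stabilizing* for $\mathbf M$ on $L$ if $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for all $\tau$ over $L$. This is a test. If $\mathbf M$ converges on all texts for $L$, then it has a stabilizing sequence on $L$ [4]. If it identifies $L$, then its output on every such sequence is correct.

A *rule* is a partial map $F(L)=f(u)$, where $f$ is computable and $u$ is the least number passing a given test $Q(u,L)$. For each rule, some machine converges to $F(L)$ on all texts for $L$ whenever $F(L)$ is defined. Conversely, the output of a machine on its least stabilizing sequence is a rule, and this rule is correct on every language that the machine identifies. Hence teams of rules and teams of machines learn the same classes.

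A rule *errs* on $L$ if it is defined and incorrect there. Both "$F(L)=e$" and "$F$ errs on $L$" are verifiable. Verifiable properties are closed under $\wedge$, $\vee$ and $\exists$.

If $R(e,L)$ is verifiable, then taking a least witness gives a rule that *selects* an $e$ with $R(e,L)$ whenever there is one. Here $e$ may code a tuple, so several rules can make a joint selection.

A subclass of $X$ is *open* in $X$ if it consists of the members with some verifiable property. It is *closed* if its complement in $X$ is open. Selection immediately gives the following.

**Lemma 1** *A finite union of learnable open subclasses of $X$ is learnable. A rule that is total on a closed subclass can be made total on $X$ without changing it on that subclass.*

The next lemma counts the members that err, where Pitt [16] counts those that converge. A similar idea underlies the reductions for Popperian learners in [7].

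**Lemma 2** *Let a team of rules witness $X\in\mathbf{Team}^m_n$.*

*(a) There are $m$ rules, total on $X$, whose values on each $L\in X$ are those of $m$ distinct members. At least $2m-n$ of them are correct on $L$.*

*(b) The subclass on which at most $k$ members err is in $\mathbf{Team}^m_{m+k}$.*

*(c) For $k\le n-m$, the subclass on which at least $k$ members err is in $\mathbf{Team}^m_{n-k}$.*

Proof. (a) Select $m$ members that are defined on $L$.

(b) Order the members defined on $L$ by their least witnesses, breaking ties by position in the team. For $j\le m+k$, let the $j$th new rule copy the $j$th member in this order. Either all defined members are copied, or $m+k$ are. In both cases at least $m$ copies are correct.

(c) Select $k$ members that err, and copy the others. □

**Lemma 3** *For $k\ge2$, $X\in\mathbf{Team}^k_{k+1}$ if and only if there are $k$ rules, total on $X$, of which at most one errs on each $L\in X$.*

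Proof. One direction is Lemma 2(a). For the other, add a rule that selects an erring rule and copies a different one. □

A *$b$-list* for $X$ consists of $b$ rules, total on $X$, of which at least one is correct on each $L\in X$. By Lemma 3, $X\in\mathbf{Team}^2_3$ if and only if $X$ has a 2-list.

Finally, we isolate a device from the proof of [14, Theorem 15].

**Lemma 4** *Let $(E_j)$ be an indexed family of languages disjoint from $C_0$, and let $J$ be a $\Sigma_2$ set. Some indexed family consists of the $E_j$ with $j\in J$, together with finite sets that meet $C_0$.*

Proof. Write $j\in J$ as $(\exists u)(\forall t)R(j,u,t)$ with $R$ computable. The language with index $\langle j,u\rangle$ contains those $x\in E_j$ for which $R(j,u,t)$ holds for all $t\le x$. If $R(j,u,t)$ ever fails, it also contains $\langle0,t\rangle$ for the least such $t$. □

When hypotheses for finite sets are effectively available, the added sets cost a team nothing. A member that sees an element of $C_0$ simply conjectures the data seen so far.

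### Proof of Theorem 1

Let $d=n-m$, and suppose first that $m>hd$.

If every $h+1$ of the classes $X_1,\ldots,X_k$ (repetitions allowed) have a learnable union, then all $k$ have a learnable union. This follows by induction on $k>h+1$. For each $j\le h+2$, take a machine for the union with $X_j$ omitted. These machines put the full union in $\mathbf{Team}^{h+1}_{h+2}=\mathbf{Team}^1_1$.

Now let $X\in\mathbf{Team}^m_n$. For each set $D$ of $d$ members, let $X_D$ be the part of $X$ identified by all members outside $D$. These classes cover $X$. Since $(h+1)d<n$, any $h+1$ of them are identified by a common member. So $X$ is learnable.

Suppose instead that $m\le hd$. Choose a finite $k\le h$ with $m\le kd$. Copying and then deleting members gives
$$\mathbf{Team}^k_{k+1}\subseteq\mathbf{Team}^{kd}_{kd+d}\subseteq\mathbf{Team}^m_n. \tag{1}$$
By the definition of rank, the left side contains a class that is not learnable. ∎

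### Proof of Theorem 2

Let $d=\lceil m/h\rceil$. Since $h(d-1)<m$, every class in $\mathbf{Team}^m_{m+d-1}$ is learnable. This settles the case $n-m<d$, and in particular the case $r=1$.

Otherwise, split $X\in\mathbf{Team}^m_n$ into two parts. The part on which fewer than $d$ members err is learnable by Lemma 2(b). The rest is in $\mathbf{Team}^m_{n-d}$ by Lemma 2(c), and hence in $\mathbf{Team}^1_{r-1}$ by induction on $r$. ∎

### Proof of Theorem 3

In a numbering of all r.e. sets, an index for a given finite set can be found with oracle $K$. So the class consisting of $N$ and all finite languages is in $\mathbf{Team}^1_2$. It is not learnable [10], and hence the rank is not 0.

In a numbering without repetitions [9], a two-out-of-three team is aggregated by selecting a value shared by two members. This gives rank 1.

Fix $2\le h<\infty$. We view a monotone Boolean function $f$ of finitely many variables $a\in N$ as a predicate on sets of variables. Call $f$ *admissible* if any $h$ sets satisfying it, not necessarily distinct, have a common element. Admissibility is decidable, and single variables are admissible.

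If $f_0,\ldots,f_h$ are admissible, then so is "at least $h$ of $f_0,\ldots,f_h$ hold". Indeed, any $h$ sets satisfying it all satisfy some one $f_j$.

Put $d(m,1)=\lceil m/h\rceil$, and $d(m,c)=m/h+\sqrt{mh^c}$ for $c>1$.

**Claim 1** *Given at most $c$ admissible functions and a set $S$ of $m$ variables, there is a $G\subseteq S$ with $|G|\le d(m,c)$ such that $S-G$ satisfies none of the functions.*

Proof. Split $S$ into $h$ parts, possibly empty. Their complements in $S$ have no common element, so each admissible $f$ fails on one of these complements. For $c=1$, use a balanced split.

For $c>1$, assign the elements to parts independently and uniformly, and let $G$ be the first part. By symmetry, each event "$f$ fails on $S-G$" has probability at least $1/h$. These events are increasing in $G$. Harris's inequality [11] says that increasing events are nonnegatively correlated under a product measure. So all the events hold with probability at least $h^{-c}$.

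The variance of $|G|$ is at most $m/4$. By Chebyshev's inequality, $|G|>d(m,c)$ has probability at most $h^{-c}/4$. Hence a suitable $G$ exists. □

Let each $i$ code numbers $m,c\ge1$ and a team of $n'$ machines. The following procedure uses oracle $K$. It starts with a set $S$ of $m$ *active* variables and repeats three steps.

1. Search for $c$ untreated members, each with a stabilizing sequence on $C_i$. Declare them *treated*.
2. Collect the admissible $f$ such that the code $[i,f]$ is output on one of these sequences. Choose $G$ by Claim 1. *Kill* the variables in $G$, and also all variables of these functions that lie outside $S$.
3. Replace $G$ in $S$ by equally many variables that have never been active or killed.

The procedure uses only the codes of hypotheses, so we are still free to define their meaning. Being killed is a $\Sigma_2$ condition. Hence there are uniformly r.e. sets $A_{i,a}\subseteq C_i$ such that $A_{i,a}$ is finite if procedure $i$ kills $a$, and equals $C_i$ otherwise. The numbering $\mathcal H$ has three kinds of hypotheses.

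* For admissible $f$, the code $[i,f]$ denotes the set of $x\in C_i$ such that $\{a\mid x\in A_{i,a}\}$ satisfies $f$.
* For each $e$ and each $u\in C_i$, a code denotes $(W_e\cap C_i)-\{u\}$.
* For each $e$ and all $u,v$ in different columns, a code denotes $W_e\cup\{u,v\}$.

Every r.e. set occurs, and the only hypotheses that can denote $C_i$ are the $[i,f]$.

**Claim 2** *$\mathcal H$ has rank at most $h$.*

Proof. By Lemma 3, we are given $h+1$ hypotheses of which at most one is wrong for $L$. The points lying in at least $h$ of the sets form $L$, so we can compute an $e$ with $W_e=L$.

If $L$ meets two columns, use a hypothesis of the third kind. Otherwise $L\subseteq C_i$ for some $i$. If the given hypotheses are $[i,f_0],\ldots,[i,f_h]$, output $[i,f]$, where $f$ says that at least $h$ of the $f_j$ hold.

If not, take the first given hypothesis of a different form. If it is of the second kind for column $i$, and its point $u$ is not in $L$, output the code for $(W_e\cap C_i)-\{u\}$. In every other case it is wrong, and we copy any of the others. All these case distinctions are tests. □

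Fix $m,c,n'$ and put $r=\lfloor n'/c\rfloor$. Let $X$ be the indexed family of all $C_i$ whose code $i$ has these parameters.

A treated member does not identify $C_i$. Indeed, if its output is $[i,f]$, then $f$ fails on the set of unkilled variables, so $[i,f]$ denotes a finite set. Fewer than $c$ of the members never treated have stabilizing sequences on $C_i$. Thus $X\notin\mathbf{Team}^c_{n'}$.

On the other hand, at most $r$ rounds are completed. So at most $m+r\,d(m,c)$ variables are ever active, and the $m$ in the final $S$ are never killed. Let the $j$th rule output $[i,a]$, where $a$ is the $j$th variable to become active. This shows that
$$X\in\mathbf{Team}^m_n\quad\text{whenever}\quad r\,d(m,c)\le n-m .$$

Taking $c=1$ gives Part (a). Its instance $m=h$, $n=h+1$, $r=1$ shows that the rank is exactly $h$. For Part (b), take $c=m'$. The assumption says that $rm/h<n-m$, so $r\,d(km,c)\le kn-km$ for large $k$.

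For rank $\infty$, admit only single variables. Claim 1 then holds with $d(m,1)=1$. The same construction gives $\mathbf{Team}^m_{m+1}\ne\mathbf{Team}^1_1$ for every $m$. ∎

### Proof of Theorem 4

Let the rank be 2. Given finitely many rules, the *pattern* of $L$ is the set of those that are correct on $L$.

**Claim 3** *Suppose finitely many rules are total on $X$, and any two languages in $X$, equal or not, share a correct rule. Then $X$ is learnable.*

Proof. For a family $\mathcal A$ of patterns occurring in $X$, let $X_{\mathcal A}$ be the subclass of languages whose pattern includes a member of $\mathcal A$. This subclass is closed. We show by induction on $|\mathcal A|$ that some rule is total on $X$ and correct on $X_{\mathcal A}$.

If $|\mathcal A|\le2$, one of the given rules will do. Otherwise omit each of three members of $\mathcal A$ in turn. Induction gives three total rules, of which at most one errs on each language in $X_{\mathcal A}$. By Lemma 3, $X_{\mathcal A}\in\mathbf{Team}^3_4=\mathbf{Team}^1_1$. Lemma 1 makes the resulting rule total on $X$. □

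Say that $X$ has *shape $g$* if $X=B\cup O_0\cup\cdots\cup O_{2g}$, where

* $O_0\cup\cdots\cup O_{2g}$ is learnable, and
* $B\cup\bigcup_{v\in I}O_v$ is learnable for every independent set $I$ of the cycle on $0,\ldots,2g$.

For $g=0$ the cycle is a loop, so shape 0 means a union of two learnable classes. Let $P_g$ be the statement that every class of shape $g$ has a 2-list.

**Claim 4** *If $m/n\le p_g$, then every class of shape $g$ is in $\mathbf{Team}^m_n$.*

Proof. For $0\le t<m$, let
$$I_t=\{2(tg+s)\bmod(2g+1)\mid 0\le s<g\}.$$
These sets are independent. They cover each vertex at least $\lfloor mg/(2g+1)\rfloor\ge2m-n$ times. Use one learner for each class $B\cup\bigcup_{v\in I_t}O_v$, and $n-m$ copies of a learner for $\bigcup_vO_v$. □

**Claim 5** *If $g\ge1$, $P_{g+1}$ holds and $m/n>p_g$, then every $X\in\mathbf{Team}^m_n$ has a 2-list.*

Proof. By Theorem 1 we may assume $m/n\le2/3$. Put $e=2m-n$, so that
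$$e/m>g/(2g+1)\ge1/3 .$$
Take $F_1,\ldots,F_m$ from Lemma 2(a). Patterns will refer to these rules, so each has at least $e$ elements. We use the following fact.

$(*)$ For $j\le g$, there is no cyclic sequence of $2j+1$ patterns in which consecutive terms are disjoint.

Indeed, each rule would lie in at most $j$ terms, giving $(2j+1)e\le jm$.

Let $O$ be the part of $X$ on which at least $e$ of the $F_j$ err, and let $B=X-O$. By Lemma 2(c), $O\in\mathbf{Team}^m_{n-e}$. Since $m>2(m-2e)=2(n-e-m)$, the class $O$ is learnable. A pattern occurring in $B$ has more than $m-e$ elements, so it meets every pattern occurring in $X$.

Partition $O$ by pattern into classes $V_1,V_2,\ldots$, in nonincreasing order of pattern size. Let $X_t=B\cup V_1\cup\cdots\cup V_t$. We show by induction that $X_t$ has a 2-list. Claim 3 handles $X_0$.

Let $G_0,G_1$ be a 2-list for $X_t$, and write $V=V_{t+1}$. Within $X_{t+1}$, a language is in $V$ exactly when all $F_j$ outside the pattern of $V$ err. So $X_t$ is closed in $X_{t+1}$, and we may take $G_0,G_1$ to be total on $X_{t+1}$.

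Form a graph on $X_{t+1}-B$ by joining two languages if they share no correct rule among $F_1,\ldots,F_m,G_0,G_1$. Then $V$ is independent. The remaining vertices split into independent sets $Z_0,Z_1$, with $G_c$ correct on $Z_c$.

Let $\delta(L)$ be the distance of $L$, within $Z_0\cup Z_1$, from the set of neighbors of $V$ in $Z_0$. For $L\in Z_c$, this distance is infinite or has parity $c$. Map the graph to the cycle on $0,\ldots,2g+2$ by
$$L\mapsto 2g+2\quad(L\in V),\qquad L\mapsto\min(\delta(L),2g+c)\quad(L\in Z_c).$$

This map preserves edges. The ends of an edge between $Z_0$ and $Z_1$ receive consecutive values. Neighbors of $V$ in $Z_0$ receive 0. A neighbor of $V$ in $Z_1$ receives $2g+1$, since a path of odd length at most $2g-1$, closed up by the pattern of $V$, would contradict $(*)$.

Let $O_v$ be the preimage of $v$. For independent $I$, any two languages in $B\cup\bigcup_{v\in I}O_v$ share a correct rule, so this class is learnable by Claim 3. Also $\bigcup_vO_v\subseteq O$ is learnable. Hence $X_{t+1}$ has shape $g+1$, and $P_{g+1}$ gives it a 2-list. □

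**Claim 6** *If $P_1$ holds, then every class with a finite list has a 2-list. By Lemma 2(a), this includes every class in $\mathbf{Team}^m_n$ with $m/n>1/2$.*

Proof. It suffices to treat a class $X$ with a 3-list $F_0,F_1,F_2$. For a longer list, the subclass on which one of the first three rules is correct is closed. Lemma 1 then lets us replace these three rules by two, and we repeat.

Let $B_0$ be the part of $X$ on which all three rules are correct, and $E_j$ the part on which only $F_j$ is. Each $E_j$ is open and learnable, so $E=E_0\cup E_1\cup E_2$ is learnable. Thus $B_0\cup E$ has shape 1, and therefore has a 2-list.

On $X$, select a pair of values $(G_0,G_1)$ in either of two ways. Take the values of that 2-list if both are defined, or take the values of two of the $F_j$ if the third errs. This pair is total on $X$, and at least one of its values is correct on each language in $E$.

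Consider the open subclass on which a given $F_j$ and a given $G_c$ both err. There, at most one of the other three rules errs: if a second $F$ errs, then the language is in $E$, so $G_{1-c}$ is correct. By Lemma 3, this subclass is in $\mathbf{Team}^3_4$ and hence learnable.

Let $O$ be the union of $E$ and these six subclasses. It is learnable by Lemma 1. On each language in $B=X-O$, either all the $F_j$ are correct, or two of them and both $G_c$ are. Such a language shares a correct rule with every language in $X$.

Put $O_j=\{L\in O\mid F_j\text{ is correct on }L\}$. By Claim 3, each $B\cup O_j$ is learnable. So $X$ itself has shape 1, and $P_1$ applies again. □

**Claim 7** *If $P_0$ holds, then every finite union of learnable classes has a 2-list.*

Proof. Shape 1 implies shape 0, so $P_1$ holds. Let $X$ be a union of three learnable classes, and take a 2-list for each union of two of them. On each $L\in X$, at least two of these three lists are defined and contain a correct value. Selecting two defined lists therefore gives a 4-list for $X$.

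By Claim 6, $X$ has a 2-list. In particular, it is a union of two learnable classes. Induction on the number of classes completes the proof. □

If $P_0$ holds, Claim 7 gives Case (i). Otherwise let $g$ be least such that $P_{g+1}$ holds, with $g=\infty$ if there is none.

For finite $g$, Claims 5 and 6 give $\mathbf{Team}^m_n\subseteq\mathbf{Team}^2_3$ when $m/n>p_g$. Since $P_g$ fails, Claim 4 refutes this inclusion when $m/n\le p_g$. For $g=\infty$, Claim 4 refutes it for every $m/n<2/3$. The reverse inclusion holds by (1). This is Case (ii).

It remains to realize all the cases. Fix $1\le g<\infty$. The hypotheses are pairs $(i,I)$, where $I$ is an independent set of the $(2g+1)$-cycle. Let $i$ code two machines. With oracle $K$, search for stabilizing sequences for both on $C_i$. If they are found, choose a vertex $v_i$ lying in neither of the two independent sets conjectured there. This is possible because the cycle is odd.

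Declare $(i,I)$ correct for $L$ when $L=C_i$ and either $v_i$ is undefined or $v_i\in I$. The negation is verifiable. In what follows, we may replace a conjecture about the wrong column by $(i,\emptyset)$.

By construction, the class of all columns has no 2-list. It has shape $g$, with $O_v=\{C_i\mid v_i=v\}$ and $B$ the remaining columns. Since $p_g>1/2$, Claim 4 and Theorem 1 show that the rank is at least 2. The vertices lying in at least two of three independent sets form an independent set, so the rank is exactly 2 by Lemma 3.

Now let $m/n>p_g$, and take $m$ conjectures on $C_i$ as in Lemma 2(a). Some vertex lies in at most $mg/(2g+1)<2m-n$ of them, so it is not $v_i$. Deleting it leaves a path, whose two color classes give a 2-list. Hence the cutoff is $p_g$.

Placing all these spaces on disjoint sets of columns gives $g=\infty$.

Using one edge in place of the cycle, and one machine in place of two, gives a space of rank 2 in which the class of all columns has a 2-list. This is Case (i).

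Finally, move that space off $C_0$, and add a decidable numbering without repetitions of $C_0$ and its finite subsets. On the new part, teams with ratio above $1/2$ aggregate by majority. The new part is in $\mathbf{Team}^1_2$. It has no 2-list, because infinitely many of its languages contain the contents of two given stabilizing sequences on $C_0$. This gives $g=0$. ∎

### Proof of Theorem 5

A hypothesis of $\mathcal E_h$ amounts to an algorithm that starts each $x$ at level $h$ and may lower it over time, but never below 1.

For the upper bound, use Lemma 3. We are given $h+1$ hypotheses, at most one of them wrong. Define a new hypothesis that lowers the level of $x$ by one whenever at least $h$ of the given current levels have the opposite parity to its own.

This is never required an $h$th time. At most one given hypothesis dissents on each of the first $h-1$ occasions, so at least two never dissent. Each of these has changed parity $h-1$ times and remains at level 1 forever. So $h$ of the given levels can never again be even. The new hypothesis is therefore legal, and its final parity agrees with that of the correct hypotheses.

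For the lower bound, let $\mathbf M$ be the $i$th machine. We build $h$ hypotheses, numbered $1,\ldots,h$, uniformly in $i$. Points outside $C_i$ get level 2. Start with $\sigma$ empty. At each stage, let $x$ be the least point of $C_i$ not in $\sigma$, and dovetail three tasks.

1. Search for $\tau$ over $C_i$ with $\mathbf M(\sigma\tau)\ne\mathbf M(\sigma)$.
2. Lower the points of $C_i-\{x\}$ to level 1 in all hypotheses, one point at a time.
3. For $t=1,\ldots,h$ in turn, set the level of $x$ in hypothesis $j$ to
$$h-t\ \ (j>t),\qquad h-t+1\ \ (j=t),\qquad h-t+2\ \ (j<t).$$
Then wait until the current level of $x$ in $\mathbf M(\sigma)$ has the parity of $h-t$.

The levels in Task 3 lie between 1 and $h$ and never increase. If $\tau$ is found, lower $x$ and the points of $\tau$ to level 1 in all hypotheses. Replace $\sigma$ by $\sigma\tau$ followed by all points now at level 1, and begin the next stage.

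If every stage ends, all $h$ hypotheses denote $L_i=C_i$, and $\mathbf M$ diverges on a text for it.

Otherwise, in the last stage, the wait for some $t$ never ends, because $\mathbf M(\sigma)$ can change parity at most $h-1$ times. All hypotheses except the $t$th then denote the same language $L_i$, which is $C_i$ or $C_i-\{x\}$. The sequence $\sigma$ is stabilizing on $L_i$, and $\mathbf M(\sigma)$ is wrong at $x$.

So $\{L_i\mid i\in N\}$ is an unlearnable class of computable languages. It is in $\mathbf{Team}^h_{h+1}$ by Lemma 3. ∎

### Proof of Theorem 6

If $A$ is low, then equality of two sets in the numbering is decidable with oracle $K$. Given a two-out-of-three team, select two members whose values denote the same set. Both values are correct.

Suppose $A$ is not low, and fix an enumeration $(A_s)$. Call $s$ *good for $i$* if the $i$th oracle machine with oracle $A_s$ halts on $i$ within $s$ steps, and all the oracle answers it uses agree with $A$. This relation is co-r.e. and $A$-recursive. A good $s$ exists exactly when $i\in A'$. For $i\ge1$, put
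$$D_i=\{\langle i,x\rangle\mid\text{no }s<x\text{ is good for }i\}.$$

Let $\mathcal H$ list the $C_i$, the $D_i$ and all finite sets. The class $X=\{C_i,D_i\mid i\ge1\}$ has an evident 2-list. Whether $D_i$ equals a given finite set is decidable with oracle $K$. So Lemma 4 extends $X$ to an indexed family in $\mathbf{Team}^2_3\mathcal H$.

Suppose $\mathbf M$ identifies $X$. With oracle $K$, find a stabilizing sequence $\sigma$ on $C_i$ and decide whether its content lies in $D_i$. If it does, then $\mathbf M(\sigma)$ denotes both sets, so $D_i=C_i$. If it does not, then $D_i\ne C_i$. This decides whether $i\in A'$, a contradiction. ∎

### Proof of Theorem 7

Put $e=2m-n$ and $n_t=m+(2^t-1)e$. The inequality in Part (a) is equivalent to $2^re>m$, and also to $n_r>n$.

*Simulation.* Suppose $n_r>n$, and let a team of machines learn the indexed family $(L_j)$. We descend through a chain of candidates. Such chains also appear in the noneffective list learners of [6].

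For a target $L$ in the family, a *$t$-certificate* consists of an index $j_t$ with $L\subseteq L_{j_t}$ and a set of $n_t$ members. Each of these members comes with a stabilizing sequence on $L_{j_t}$ whose content lies in $L$. For $t>0$, the certificate must satisfy $L_{j_t}\subsetneq L_{j_{t-1}}$ and retain the members and sequences of the $(t-1)$-certificate already selected.

These conditions are verifiable. For $t<r$, rule $t$ selects a $t$-certificate and outputs $j_t$. A 0-certificate exists, using an index of $L$.

At least $n_t-(n-m)=2^te$ members of the $t$-certificate identify $L_{j_t}$. Their conjectures on their recorded sequences denote $L_{j_t}$. Hence these groups are disjoint for different $t$.

Suppose $L\ne L_{j_t}$. All recorded sequences are stabilizing on $L$. So the groups for $0,\ldots,t$ supply $(2^{t+1}-1)e$ members that have stabilizing sequences on $L$ and do not identify it. Another $m$ members do identify it. Therefore a $(t+1)$-certificate exists, again using an index of $L$.

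There is no $r$-certificate, because $n_r>n$. So one of the $r$ rules is correct.

*Diagonalization.* Suppose $2^re\le m$. By reducing $n$ to $2m$ if necessary, we may assume $e\ge0$.

Let $i\ge1$ code $r$ machines, and identify $C_i$ with $\{1,\ldots,r\}\times N$. Each row $j$ has a length $b_j$, initially 1. We enumerate the set $E=\{(j,x)\mid x<b_j\}$ and feed this enumeration to the machines as a text. The rows are kept in a queue. At stage $s\ge1$, row $j$ *requires attention* in two cases.

($\alpha$) Machine $j$ has changed its mind since row $j$ last acted, or since the start if the row has never acted.

($\beta$) Case ($\alpha$) fails, the row's last action (if any) was not of type ($\beta$), and the current conjecture of machine $j$ rejects $(j,b_j)$ within $s$ steps.

The first row in the queue that requires attention *acts*. It and all rows behind it receive length $s+1$, and it moves to the back.

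Let $\ell$ be the number of rows that act finitely often. Eventually these rows occupy the front of the queue, keep fixed positions and lengths, and never require attention. The other rows become infinite.

No machine identifies a decision procedure for $E$. The machine of an infinite row changes its mind infinitely often. The machine of a finite row converges. If that row's last action was of type ($\beta$), the final conjecture rejects an element of $E$. Otherwise it fails to reject $(j,b_j)\notin E$.

For $t\le\ell$, let $E_t$ be $C_i$ with the first $t$ rows of the eventual queue cut at their final lengths. Thus
$$C_i=E_0\supsetneq E_1\supsetneq\cdots\supsetneq E_\ell=E.$$

For $t\le r$, define a grammar $\gamma_t$ as follows. After stage $s$, it enumerates the current $E$, together with the first $s+1$ points of each row outside the first $t$ positions. A row moves forward only at a stage that raises its length. Hence $\gamma_t$ generates $E_{\min(t,\ell)}$.

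The statement "none of the first $t$ rows acts after stage $s$" is $\Pi_1$. It holds for some $s$ exactly when $t\le\ell$, and any such $s$ gives a decision procedure for $E_t$. So Lemma 4 extends the class of all the $E_t$, over all $i$, to an indexed family. This family is not in $\mathbf{Team}^1_r\mathbf{TxtExCI}$.

It remains to learn the $E_t$ with grammars. For a target $L=E_u$, the condition $u\ge t$ is verifiable, since it says that $t\le\ell$ and $L\subseteq E_t$. The condition $u=t<\ell$ is verifiable too, since it adds that $t+1\le\ell$ and $L\not\subseteq E_{t+1}$.

Number the members $1,\ldots,n$. For $t<r$, assign $\gamma_t$ to the members $k$ with
$$(2^t-1)e<k\le(2^{t+1}-1)e,$$
and assign $\gamma_r$ to the rest. On $E_u$, member $k$ outputs its assigned grammar if $k\le n_u$. It outputs $\gamma_u$ if $k>n_u$ and $u<\ell$. These two cases are exclusive and verifiable.

If $u=\ell$, the $m$ members with $(2^u-1)e<k\le n_u$ are correct. If $u<\ell$, the $2^ue$ members assigned $\gamma_u$ all have $k\le n_u$ and are correct. So are the $n-n_u=m-2^ue$ members with $k>n_u$. This proves Part (a).

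For $m=1$ and $n=2$ we have $e=0$, and the team works uniformly in $r$. Letting $i$ range over teams of all finite sizes proves Part (b). ∎

## References

[1] A. Ambainis. Probabilistic inductive inference: a survey. *Theoretical Computer Science*, 264:155–167, 2001.

[2] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[3] K. Apsītis, R. Freivalds, R. Simanovskis, and J. Smotrovs. Closedness properties in ex-identification. *Theoretical Computer Science*, 268:367–393, 2001.

[4] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[5] L. Carlucci, J. Case, and S. Jain. Learning correction grammars. *Journal of Symbolic Logic*, 74:489–516, 2009.

[6] M. Charikar, C. Pabbaraju, and A. Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.

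[7] R. Daley and B. Kalyanasundaram. Use of reduction arguments in determining Popperian FIN-type learning capabilities. In *Algorithmic Learning Theory (ALT '93)*, volume 744 of *Lecture Notes in Artificial Intelligence*, pages 173–186. Springer-Verlag, 1993.

[8] R. Freivalds, E. Kinber, and R. Wiehagen. Probabilistic versus deterministic inductive inference in nonstandard numberings. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 34:531–539, 1988.

[9] R. Friedberg. Three theorems on recursive enumeration. *Journal of Symbolic Logic*, 23:309–316, 1958.

[10] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[11] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[12] S. Jain and A. Sharma. On aggregating teams of learning machines. *Theoretical Computer Science*, 137:85–108, 1995.

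[13] S. Jain and A. Sharma. Computational limits on team identification of languages. *Information and Computation*, 130:19–60, 1996.

[14] S. Jain and A. Sharma. Team learning of computable languages. *Theory of Computing Systems*, 33:35–58, 2000.

[15] S. Jain and F. Stephan. Learning in Friedberg numberings. *Information and Computation*, 206:776–790, 2008.

[16] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.

[17] L. Pitt and C. Smith. Probability and plurality for aggregations of learning machines. *Information and Computation*, 77:77–92, 1988.

[18] J. Smotrovs. Closedness properties in team learning of recursive functions. In *Computational Learning Theory (EuroCOLT '97)*, volume 1208 of *Lecture Notes in Artificial Intelligence*. Springer-Verlag, 1997.
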